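\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\D}{\mathcal{D}}

\title{Short Proofs for Intermediate Preferences on Median Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clearwater, Puppe and Slinko (2015) showed that the linear orders of a profile which is intermediate on a median graph form a Condorcet domain. We derive this from the definitions by taking a single median of three voters. The argument condenses known ideas. It covers even and odd electorates at once and needs neither induction nor any auxiliary result. We also reprove their theorem that every median graph with $n$ vertices carries an intermediate profile of $n$ distinct orders on at most $n$ alternatives, replacing Mulder's convex expansion theorem by an explicit formula. Finally, we give short proofs that the star needs $n$ alternatives for such a profile and that profiles intermediate on some median graph can be recognized in polynomial time.
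\end{abstract}

\section{Introduction}

A majority may prefer $a$ to $b$, another $b$ to $c$, and a third $c$ to $a$. The classical way of excluding this paradox of Condorcet is to restrict the orders that voters may hold. Single-peakedness \citep{Black} does so by placing the alternatives on a line. The single-crossing property \citep{Mirrlees,Rothstein} places the voters on a line, in such a way that the supporters of $a$ against $b$ always form an interval.

The second condition makes sense on any connected graph once intervals are replaced by convex sets. Building on \citet{Grandmont}, \citet{Demange} studied such \emph{intermediate} profiles on median graphs and obtained transitivity of the majority relation and a representative voter theorem. \citet*{CPS} proved as their main theorem that the orders of such a profile form a Condorcet domain: the strict majority relation is transitive however many voters adopt each order. They also showed that every median graph carries an intermediate profile of distinct orders.

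Their proof of the main theorem contracts the graph and examines the edges along which a comparison changes. The simplest proof we know of is that of \citet{PS}, which is related to the work of \citet{NP} and has three stages. It proves the Helly property for convex sets by induction (Proposition~2.2). It applies this property to all majority comparisons of an odd electorate (Theorem~2). It then reaches arbitrary electorates through the classical characterizations of Condorcet domains, which are quoted (Theorem~1).\footnote{Numbers refer to the arXiv version. We have not compared our proofs with the full text of \citet{Demange} or with the recent monograph of \citet{Book}.}

This paper has two aims. The first is to reduce the main theorem to one step. A failure of transitivity, whether a cycle or a tie, produces three coalitions that overlap in pairs, and the median of three voters from the overlaps would have cyclic preferences. Both ingredients are known. Overlapping majorities underlie the criteria of \citet{Ward} and \citet{Sen}, and are used in this form, for profiles without ties, by \citet[Theorem~1.2]{GP}. The median step is the three-set case of the Helly property. Our simplification consists in applying the two directly to the definition of transitivity, so that the induction, the passage from odd to even electorates and the quoted characterizations all disappear.

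The second aim is to simplify the companion results, and here the method changes. Both \citet{CPS} and \citet{PS} construct a profile on a given median graph by induction, using the convex expansion theorem of \citet{Mulder} and cloning an alternative at each stage. We take the vertices themselves as alternatives and write down all the orders with one formula. The only structural fact needed is proved below in a paragraph. We also replace the inductive lower bound for stars by a pigeonhole argument, and justify a recognition algorithm without convex expansions.

We do not treat the Chamberlin--Courant rule. For that part of \citet{CPS} see \citet{CE}, who found that the proposed algorithm can take exponential time and supplied a polynomial one for trees.

\section{Preliminaries}

\subsection{Orders and majorities}

Let $A$ be a set of $m$ alternatives and $V$ a set of $n$ voters. A \emph{profile} $R=(R_v)_{v\in V}$ assigns a strict linear order on $A$ to each voter, and $a\succ_v b$ means that $R_v$ puts $a$ above $b$. We write $\D(R)$ for the set of orders occurring in $R$ and call $R$ \emph{reduced} if no order occurs twice. For distinct $a,b\in A$ put
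\[
V_{ab}=\{v\in V\mid a\succ_v b\}.
\]
An order is \emph{between} two orders if it agrees with every comparison that they share. The \emph{strict majority relation} of a profile has $a\succ b$ when more than half of its voters put $a$ above $b$.

\begin{definition}
A set $\D$ of linear orders is a \emph{Condorcet domain} if every profile with orders from $\D$, of any size and with any repetitions, has a transitive strict majority relation.
\end{definition}

\subsection{Convexity and median graphs}

Let $G=(V,E)$ be a finite connected graph with distance $d$. The \emph{interval}
\[
I(u,v)=\{z\in V\mid d(u,z)+d(z,v)=d(u,v)\}
\]
consists of the vertices on shortest paths from $u$ to $v$. A set $C\subseteq V$ is \emph{convex} if $I(u,v)\subseteq C$ whenever $u,v\in C$.

\begin{definition}
A \emph{median} of $u,v,w$ is a vertex in $I(u,v)\cap I(v,w)\cap I(w,u)$. The graph $G$ is a \emph{median graph} if every triple has exactly one median, denoted $\mu(u,v,w)$.
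\end{definition}

The vertices need not be distinct: in any connected graph the only median of $u,u,w$ is $u$.

\section{Intermediate profiles}

\begin{definition}
A profile $R=(R_v)_{v\in V}$ is \emph{intermediate} on $G=(V,E)$ if all the sets $V_{ab}$ are convex. In other words, $R_z$ is between $R_u$ and $R_v$ whenever $z\in I(u,v)$.
\end{definition}

We can prove the main theorem \citep[Theorem~3.8]{CPS} at once.

\begin{theorem}\label{main}
If $R$ is intermediate on a median graph, then $\D(R)$ is a Condorcet domain.
\end{theorem}

\begin{proof}
Take any electorate with orders from $\D(R)$ and seat each of its members at a vertex carrying her order. Suppose that $a\succ b$ and $b\succ c$, but not $a\succ c$. Then $V_{ab}$ and $V_{bc}$ each seat more than half of the electorate and $V_{ca}$ seats at least half, so there are vertices
\[
u\in V_{ca}\cap V_{ab},\qquad v\in V_{ab}\cap V_{bc},\qquad w\in V_{bc}\cap V_{ca}.
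\]
By convexity their median $z$ lies in all three sets. Thus $a\succ_z b\succ_z c\succ_z a$, which is impossible.
\end{proof}

The profile $R$ need not be reduced, and a vertex may seat any number of members, including none. Uniqueness of the median was not used, so the proof applies to every graph in which each triple has at least one median.

Next we construct an intermediate profile on a given median graph. For an edge $uv$ let
\[
W_{uv}=\{x\in V\mid d(x,v)=d(x,u)+1\}=\{x\in V\mid u\in I(x,v)\}.
\]
We call $W_{uv}$ and $W_{vu}$ the \emph{sides} of the edge. The following fact is classical \citep{Mulder}. We prove it so that no work is left to a citation.

\begin{lemma}\label{sides}
In a median graph the two sides of an edge partition $V$ and are convex.
\end{lemma}

\begin{proof}
The sides of $uv$ are disjoint, and they cover $V$ because $\mu(x,u,v)\in I(u,v)=\{u,v\}$ for every $x$. If $x\in W_{uv}$, every shortest path from $x$ to $u$ extends to a shortest path to $v$. Hence
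\begin{equation}\label{extend}
I(x,u)\subseteq I(x,v)\cap W_{uv}\qquad\text{for } x\in W_{uv},
\end{equation}
and likewise with $u$ and $v$ exchanged.

Suppose that a shortest path ending at $y\in W_{uv}$ steps from $x\in W_{uv}$ to $x'\in W_{vu}$. Then $x'\in I(x,y)$. Also $x'\in I(x,v)$, since
\[
d(x',v)=d(x',u)-1\le d(x,u)=d(x,v)-1.
\]
Therefore $I(x',y)\subseteq I(x,y)$ and $I(x',v)\subseteq I(x,v)$, so $\mu(x',y,v)$ is a median of $x,y,v$. By \eqref{extend}, applied to $x$ and to $y$, so is $\mu(x,y,u)$. But the first lies in $I(x',v)\subseteq W_{vu}$ and the second in $I(x,u)\subseteq W_{uv}$, contradicting uniqueness. So $W_{uv}$ is convex, and by symmetry so is $W_{vu}$.
\end{proof}

The next two results give Theorems~3.9 and~3.10 of \citet{CPS}.

\begin{theorem}\label{exist}
Every median graph with $n$ vertices carries a reduced intermediate profile on $n$ alternatives.
\end{theorem}

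\begin{proof}
List the edges as $u_1v_1,\dots,u_qv_q$. Give each vertex $x$ the code $\hat x\in\{0,1\}^q$ whose $i$th digit is $0$ if $x\in W_{u_iv_i}$ and $1$ otherwise. Distinct vertices have distinct codes, since they lie on opposite sides of the first edge of a shortest path joining them. Take $A=V$ and define
\[
a\succ_x b\iff \hat x\oplus\hat a<\hat x\oplus\hat b,
\]
where $\oplus$ is digitwise addition modulo $2$ and $<$ is the lexicographic order.\footnote{This way of ranking binary strings is familiar as the XOR metric of \citet{MM}.} These are linear orders. They are pairwise distinct because voter $x$ ranks alternative $x$ first.

Given $a\ne b$, let $i$ be the first position at which $\hat a$ and $\hat b$ differ. For every $x$ this is also the first position at which $\hat x\oplus\hat a$ and $\hat x\oplus\hat b$ differ, so $a\succ_x b$ exactly when $\hat x_i=\hat a_i$. Thus $V_{ab}$ is a side of the edge $u_iv_i$, and it is convex by Lemma~\ref{sides}.
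\end{proof}

\begin{example}
On the $4$-cycle with edges $ac$, $ab$, $bd$, $cd$, the vertices $a,b,c,d$ have the codes $0000$, $0101$, $1010$, $1111$. They receive the orders $abcd$, $badc$, $cdab$, $dcba$, respectively.
\end{example}

\begin{theorem}\label{lower}
If a reduced profile on $m$ alternatives is intermediate on a median graph, then every vertex has at most $m-1$ neighbours. In particular, such a profile on the star with $n$ vertices has $m\ge n$.
\end{theorem}

\begin{proof}
Let $a_1\succ_z\dots\succ_z a_m$ be the order at a vertex $z$. Each neighbour of $z$ has a different order, so it reverses one of the $m-1$ pairs $(a_i,a_{i+1})$. Two distinct neighbours $u,v$ are not adjacent, because a triangle has no median. Hence $z\in I(u,v)$, and $u$ and $v$ cannot reverse the same pair.
\end{proof}

\section{Algorithmic aspects: recognition}

Call a profile \emph{closed} if the majority relation of any three of its voters is the order of one of its voters. The link between this condition and median graphs is due to \citet{PS}, whose proof goes through a general theorem on interval operators. We count separating partitions instead, a standard device in the theory of median graphs; compare \citet{MS}. The result contains Theorem~4.2 of \citet{CPS}.

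\begin{theorem}
A profile is intermediate on some median graph if and only if it is closed. In time polynomial in $m$ and $n$ one can test this condition and, if it holds, construct such a graph.
\end{theorem}

\begin{proof}
An order is between each two of $R_u,R_v,R_w$ exactly when it equals their majority relation. So if $R$ is intermediate on a median graph, this relation is $R_{\mu(u,v,w)}$, and $R$ is closed.

Conversely, let $R$ be closed, and assume first that it is reduced. Call each partition $\{V_{ab},V_{ba}\}$ of $V$ a \emph{split}, and let $h(u,v)$ be the number of distinct splits separating $u$ from $v$. Then $h$ is a metric. Moreover, $h(u,z)+h(z,v)=h(u,v)$ exactly when no split separates $z$ from both $u$ and $v$, that is, when $R_z$ is between $R_u$ and $R_v$. Let $G$ join $u$ and $v$ whenever $h(u,v)=1$.

Suppose $h(u,v)\ge2$. Choose two splits separating $u$ from $v$, and let $S\ne T$ be their parts containing $u$. Some voter $w$ lies in exactly one of $S$ and $T$. Let $R_z$ be the majority relation of $u,v,w$. As $u$ and $v$ disagree on both splits, $z$ follows $w$ on both, so $z$ also lies in exactly one of $S$ and $T$. Hence $z\ne u,v$, while $R_z$ is between $R_u$ and $R_v$. Thus $h(u,z)$ and $h(z,v)$ are positive and sum to $h(u,v)$. By induction, $u$ and $v$ are joined by a path of length $h(u,v)$, and the triangle inequality excludes a shorter one.

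So $h$ is the distance in $G$, and $z\in I(u,v)$ if and only if $R_z$ is between $R_u$ and $R_v$. In particular, $R$ is intermediate on $G$. The medians of $u,v,w$ are the voters holding their majority relation, and there is exactly one such voter.

If $R$ is not reduced, build $G$ on one voter for each order and attach every other voter as a leaf to the vertex with her order. Adding such a leaf keeps the graph median and the profile intermediate. Finally, closedness can be checked on all triples in time $O(n^4m^2)$, and $G$ is obtained by comparing the at most $\binom m2$ splits.
\end{proof}

\section{Conclusion}

The two parts of the definition of a median graph play different roles. Existence of medians is all that is needed for an intermediate profile to give a Condorcet domain, and a single median suffices for the proof. Uniqueness makes the sides of every edge convex, and ranking the vertices lexicographically by these sides gives a reduced intermediate profile. Theorems~\ref{exist} and~\ref{lower} place the least number of alternatives in such a profile between $\Delta+1$ and $n$, where $\Delta$ is the maximum degree of the graph. We have not determined this number for a general median graph.

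\end{document}
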